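# Functional Gradient Techniques without Convexity

Claude

*Autonomous unpublished manuscript*

Voting methods such as AdaBoost reduce a cost functional by adding one base hypothesis at a time. Nonconvex margin costs are attractive for noisy data, but the guarantee that this process finds a global minimum has been tied to convexity.

We extend the convergence theorem of Mason, Baxter, Bartlett and Frean for AnyBoost to nonconvex costs, with the algorithm and its step-sizes unchanged. Among smooth decreasing margin costs whose derivatives have monotone tails, we find exactly how far it extends. AnyBoost approaches the global infimum for every distribution and every base class with dense span if and only if the cost has a monotone link function and a positive growth index at large negative margins. Growth like $|z|^p$ is enough, however small $p>0$ is. Logarithmic growth is not.

It follows that boosting with these nonconvex costs is Bayes consistent under early stopping. We also show that AnyBoost can fail with the sigmoid cost of DOOM II, and that an arbitrarily small $L_2$ penalty restores global convergence.

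## 1 Introduction

Mason, Baxter, Bartlett and Frean (2000) introduced AnyBoost, a gradient method for minimizing a cost over linear combinations of base hypotheses. Their Theorem 12.5 says that if the cost is convex, lower bounded and Lipschitz differentiable, then every accumulation point of the iterates is a global minimizer. The costs they recommend, however, are nonconvex, so that badly misclassified examples receive little weight. For these they offer no global guarantee. Long and Servedio (2010) strengthened the case for such costs by showing that label noise can defeat convex potential boosters.

In this paper we determine when convexity can be dropped. Section 2 fixes the notation, and Section 3 states the characterization. In Section 4 we prove a convergence theorem in an abstract inner product space, with a weaker hypothesis on the cost than Theorem 12.5 and a conclusion that does not require accumulation points to exist. We then verify that hypothesis for nonconvex margin costs. Section 5 shows that each of the resulting conditions is necessary. Its main construction concerns costs that are unbounded and have no spurious stationary values at any input, but on which AnyBoost still stalls.

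The convex case has been developed by many authors, including Breiman (2004), Zhang and Yu (2005), Bickel et al. (2006), Bartlett and Traskin (2007), Telgarsky (2012), Temlyakov (2012), Mukherjee et al. (2013) and Zozoulenko et al. (2026). We claim no novelty for convergence with convex costs. For nonconvex costs, Duffy and Helmbold (2000) gave positive and negative conditions for the PAC boosting property under a weak learning assumption, and Li and Bradic (2018) analysed a different algorithm, ArchBoost. We know of no earlier characterization of the costs for which AnyBoost converges globally.

Two of our tools are borrowed. Weighing the edge against the accumulated weight goes back to Jones (1987), and in quantitative form to DeVore and Temlyakov (1996) and Mukherjee et al. (2013). Testing a nonconvex gradient against the direction to the optimum is familiar from parametric problems (Hardt et al., 2018; Mei et al., 2018).

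## 2 Optimizing nonconvex cost functionals

### 2.1 AnyBoost

Let $\mathcal F$ be a negation closed subset of an inner product space, with $\|f\|\le1$ for all $f\in\mathcal F$. Any bounded class can be rescaled to satisfy this without changing the iterates. (Mason et al. also use boundedness, tacitly, after their inequality (12.10).) Let $C$ be a lower bounded functional with $L$-Lipschitz gradient, and write $C^*=\inf_{\operatorname{lin}(\mathcal F)}C$. Algorithm 1 is AnyBoost with the weak learner and step-sizes of Theorem 12.5.

> **Algorithm 1: AnyBoost**
>
> **Require:** the class $\mathcal F$, the cost $C$ and the constant $L$.
>
> Let $F_0:=0$. For $t=0,1,2,\dots$:
>
> 1. Choose $f_{t+1}\in\mathcal F$ to maximize the *edge* $-\langle\nabla C(F_t),f\rangle$. Call the maximum $\gamma_t$.
> 2. Let $w_{t+1}:=\gamma_t/(L\|f_{t+1}\|^2)$, or $0$ if $\gamma_t=0$.
> 3. Let $F_{t+1}:=F_t+w_{t+1}f_{t+1}$.

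As in that theorem, we consider runs in which the maximum is attained. Put $S_t=w_1+\dots+w_t$. The derivative of $w\mapsto C(F_t+wf_{t+1})$ is at most $-\gamma_t+Lw\|f_{t+1}\|^2$. So $C$ is nonincreasing along the whole segment from $F_t$ to $F_{t+1}$, and

$$C(F_t)-C(F_{t+1})\ \ge\ \tfrac12\gamma_tw_{t+1}\ \ge\ \frac{\gamma_t^2}{2L}.\tag{1}$$

### 2.2 Margin cost functionals

Let $\phi:\mathbb R\to\mathbb R$ be a cost function of the margin. Then $\psi=-\phi'$ gives the weight that the weak learner assigns to an example. We call $\phi$ *regular* if:

- $\psi$ is positive and $L$-Lipschitz;
- $\phi(z)\to0$ as $z\to\infty$;
- $\psi$ is monotone on some left half-line and on some right half-line.

The last condition holds whenever $\phi$ is convex or has finitely many inflection points. For regular $\phi$ we have $z\psi(z)\le2\phi(z/2)$ for large $z$, so

$$\omega(K):=\sup_{z\ge K}z\psi(z)\to0\qquad(K\to\infty).$$

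A *problem* consists of a distribution on $X\times\{\pm1\}$, with marginal $P$ on $X$, and a negation closed class $\mathcal F$ of measurable functions $X\to[-1,1]$. The inner product is that of $L^2(P)$, and

$$C(F)=\mathbf E\,\phi(yF(x)).$$

A training sample is the special case of an empirical distribution. The problem is *rich* if $\operatorname{lin}(\mathcal F)$ is dense in $L^2(P)$. For example, halfspace classifiers in Euclidean space give a rich problem for every distribution. We write $\operatorname{err}(F)$ for the error probability of $\operatorname{sgn}F$, and $\operatorname{err}^*$ for the Bayes error.

Let $\eta=\eta(x)=\Pr(y=1\mid x)$. The conditional cost and its excess are

$$c_\eta(z)=\eta\phi(z)+(1-\eta)\phi(-z),\qquad h_\eta(z)=c_\eta(z)-\inf c_\eta .$$

The gradient $\nabla C(F)(x)=c'_{\eta(x)}(F(x))$ is $L$-Lipschitz on $L^2(P)$. It factors as

$$c'_\eta(z)=W(z)\big(q(z)-\eta\big),\qquad W(z)=\psi(z)+\psi(-z),\qquad q(z)=\frac{\psi(-z)}{W(z)}.\tag{2}$$

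We call $q$ the *link* of $\phi$. It is the usual map from scores to probabilities (Reid and Williamson, 2010), and satisfies $q(-z)=1-q(z)$. Finally, the *growth index* of $\phi$ is

$$\alpha=\liminf_{z\to\infty}\frac{z\,\psi(-z)}{\phi(-z)}.$$

If $\alpha>0$ then $\phi$ is unbounded.

## 3 A classification of margin cost functions

**Theorem 1.** *Let $\phi$ be regular.*

*(a) AnyBoost satisfies $C(F_t)\to C^*$ on every problem if and only if $\phi$ is convex.*

*(b) AnyBoost satisfies $C(F_t)\to C^*$ on every rich problem if and only if $q$ is nondecreasing and $\alpha>0$. In that case $\operatorname{err}(F_t)\to\operatorname{err}^*$ on every rich problem.*

*(c) Suppose $q$ is nondecreasing. AnyBoost satisfies $\liminf_t\operatorname{err}(F_t)=\operatorname{err}^*$ on every rich problem if and only if $\phi$ is unbounded.*

Part (b) is the main result. Part (a) shows that some assumption relating the base class to the distribution is unavoidable once convexity is dropped. Sufficiency is proved in Section 4 and necessity in Section 5.

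Table 1 gives examples built from the logistic cost $\ell(z)=\ln(1+e^{-z})$.

| Cost | Weight at margin $-z$, as $z\to\infty$ | Cost tends to $C^*$ | Error tends to $\operatorname{err}^*$ |
|---|---|---|---|
| $\ell$ (convex) | $\sim1$ | always | always |
| $((1+\ell)^p-1)/p$, $0<p<1$ | $\sim z^{p-1}$ | always | always |
| $\ln(1+\ell)$ | $\sim z^{-1}$ | not always | along a subsequence |
| $1-\tanh$ | $\sim4e^{-2z}$ | not always | not always |

**Table 1.** Behaviour of AnyBoost on rich problems.

To check the first three rows, let $\sigma(z)=1/(1+e^{-z})$. These costs have $\psi(z)=(1+\ell(z))^{p-1}\sigma(-z)$ with $0\le p\le1$, so $\alpha=p$ and

$$(\ln\psi)'(z)=\frac{(1-p)\sigma(-z)}{1+\ell(z)}-\sigma(z).$$

This expression is bounded and has constant sign in each tail. Since $\psi\le 1$, the costs are regular. Its values at $z$ and $-z$ have a negative sum, so $q$ is increasing. In the last row $q\equiv1/2$.

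The second row shows that an algorithm can give vanishing weight to badly misclassified examples and still be certain to approach the global infimum.

## 4 Convergence results

### 4.1 Convergence of AnyBoost

In this subsection $C$ and $\mathcal F$ are as in Section 2.1.

**Definition 2.** A sequence $(H_n)$ in $\operatorname{lin}(\mathcal F)$ is *radially stationary* if $C(H_n)$ is bounded and

$$\langle\nabla C(H_n),H_n-G\rangle\to0\quad\text{for every }G\in\operatorname{lin}(\mathcal F).\tag{3}$$

The functional $C$ is *benign* if $C(H_n)\to C^*$ for every such sequence.

Every convex $C$ is benign, because the inner product in (3) is then at least $C(H_n)-C(G)$. The next result therefore contains Theorem 12.5 of Mason et al.

**Theorem 3.** *For any lower bounded $C$ with $L$-Lipschitz gradient, $\gamma_t\to0$ and $(F_t)$ has a radially stationary subsequence. If $C$ is benign, then $C(F_t)\to C^*$. In particular, every accumulation point is then a global minimizer.*

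**Proof.** We use a quantitative form of Jones's argument.

**Lemma 4.** *Let $\Delta\ge C(0)-C^*$ and $\delta>0$. If $T>2L\Delta\delta^{-2}e^{4\Delta/\delta}$, then $\gamma_t(1+S_t)\le\delta$ for some $t<T$.*

**Proof.** Suppose not. By (1),

$$\Delta\ge\frac\delta2\sum_{t<T}\frac{w_{t+1}}{1+S_t}\ge\frac\delta2\ln(1+S_T).$$

Hence $\gamma_t>\delta e^{-2\Delta/\delta}$ for all $t<T$. Using (1) again gives $\Delta\ge T\delta^2e^{-4\Delta/\delta}/(2L)$, a contradiction. ∎

By (1), $\sum\gamma_t^2<\infty$, so $\gamma_t\to0$. If some $\gamma_t$ is zero, so are all later ones. In either case Lemma 4 gives a subsequence along which $\gamma_t(1+S_t)\to0$. If the coefficients of $G$ have absolute sum $B$, negation closure gives

$$|\langle\nabla C(F_t),F_t-G\rangle|\le\gamma_t(S_t+B).\tag{4}$$

So this subsequence is radially stationary. If $C$ is benign, the cost tends to $C^*$ along it, and hence along the whole sequence by monotonicity. ∎

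Suppose now that $C$ is nonnegative with $L$-Lipschitz gradient on all of $L^2(P)$. A full gradient step shows that $\|\nabla C(F)\|^2\le2LC(F)$, so the gradients in (3) are bounded. On a rich problem, (3) therefore extends to **every** $G\in L^2(P)$.

### 4.2 Convergence for nonconvex margin costs

When $q$ is nondecreasing, integrating (2) gives, for all real $u$ and $z$,

$$c_\eta(z)-c_\eta(u)\le\big(q(z)-\eta\big)\int_u^zW .\tag{5}$$

We also have $\int_{-R}^RW\le2\phi(-R)$ for $R>0$.

**Theorem 5.** *Let $\phi$ be regular and unbounded, with $q$ nondecreasing, and let the problem be rich. Then every radially stationary sequence satisfies $\operatorname{err}(H_n)\to\operatorname{err}^*$. If also $\alpha>0$, then $C$ is benign, and every sequence whose cost tends to $C^*$ has error tending to $\operatorname{err}^*$.*

**Proof.** The ratio $\psi(-z)/\psi(z)$ is nondecreasing. It is unbounded, since $\psi$ is integrable on the right half-line but not on the left. Thus $q$ has range $(0,1)$. For $0<\eta<1$, let $z(\eta)$ be the solution of $q(z)=\eta$ nearest to zero. Put $z(0)=-\infty$ and $z(1)=\infty$. By (2), $c_\eta$ is nonincreasing to the left of $z(\eta)$ and nondecreasing to its right.

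Let $G_K$ be $z(\eta)$ clipped to $[-K,K]$, and write $g_n=\nabla C(H_n)$.

*Bounded scores.* Fix $R>0$ and take $K\ge R+1$. For $|z|\le R$,

$$c'_\eta(z)(z-G_K)\ge|c'_\eta(z)|\min\{1,|c'_\eta(z)|/L\}.$$

Indeed, the two factors on the left have the same sign. Either $|G_K|=K$, so that $|z-G_K|\ge1$, or $G_K$ is a zero of the $L$-Lipschitz function $c'_\eta$.

For general $z$, the left side can be negative only when $K<z<z(\eta)$ or $z(\eta)<z<-K$. There $|c'_\eta(z)|\le\psi(|z|)$, so the left side is at least $-\omega(K)$. Applying (3) with $G=G_K$ gives

$$\limsup_n\mathbf E\big[\,|g_n|\min\{1,|g_n|/L\};\ |H_n|\le R\,\big]\le\omega(K).$$

Let $K\to\infty$. On $[-R,R]$ the function $W$ is bounded above and away from zero, so for every $R$,

$$\mathbf E\big[\,|g_n|+|q(H_n)-\eta|;\ |H_n|\le R\,\big]\to0.\tag{6}$$

*The error.* Wherever $\operatorname{sgn}H_n$ differs from the Bayes rule, $1/2$ lies between $\eta$ and $q(H_n)$. Also $\Pr(yH_n<-R)\le C(H_n)/\phi(-R)$. Therefore

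$$\operatorname{err}(H_n)-\operatorname{err}^*\le2\,\mathbf E\big[|q(H_n)-\eta|;\ |H_n|\le R\big]+\frac{C(H_n)}{\phi(-R)}.$$

Letting $n\to\infty$ and then $R\to\infty$ proves the first assertion.

*The cost.* Suppose $0<\beta<\alpha$, and take $R$ so large that $z\psi(-z)\ge\beta\phi(-z)$ for $z\ge R$. For $z>R$,

$$zc'_\eta(z)=(1-\eta)z\psi(-z)-\eta z\psi(z)\ge\beta\big(c_\eta(z)-\phi(R)\big)-\omega(R).$$

The same bound holds for $z<-R$ by symmetry. By (3) with $G=0$ and by (6), $\mathbf E[g_nH_n;\ |H_n|>R]\to0$. Since $h_\eta\le c_\eta$,

$$\limsup_n\mathbf E\big[h_\eta(H_n);\ |H_n|>R\big]\le\phi(R)+\omega(R)/\beta .$$

Next, $h_\eta(G_R)\le\int_R^\infty\psi=\phi(R)$. So (5) with $u=G_R$ gives

$$h_\eta(z)\le\phi(R)+2\phi(-R)\,|q(z)-\eta|\qquad(|z|\le R).$$

Together with (6), these bounds yield

$$\limsup_n\mathbf E\,h_\eta(H_n)\le2\phi(R)+\omega(R)/\beta .$$

Letting $R\to\infty$ shows that $C(H_n)\to\mathbf E\inf c_\eta$. This value must equal $C^*$, and $C$ is benign.

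Finally, if $\eta\ne1/2$ and $z$ is zero or has the wrong sign, then $h_\eta(z)\ge h_\eta(0)>0$. Hence for every $F$ and $\epsilon>0$,

$$\operatorname{err}(F)-\operatorname{err}^*\le\Pr\big(0<h_\eta(0)<\epsilon\big)+\big(C(F)-C^*\big)/\epsilon .$$

The first term tends to zero with $\epsilon$, which proves the last assertion. ∎

Theorems 3 and 5 give all the sufficiency statements in Theorem 1. When a finite combination represents $\eta$, richness is unnecessary and the rate is polynomial.

**Theorem 6.** *Let $\phi$ be regular, with $q$ nondecreasing and $\alpha>0$. Suppose $\eta=q(G)$ for some $G\in\operatorname{lin}(\mathcal F)$ whose coefficients have absolute sum at most $B>0$. There is a $\kappa>0$, depending only on $\phi$ and $B$, such that $e_t=C(F_t)-C^*$ satisfies*

$$e_t\le e_0\Big(1+\frac{2\kappa e_0t}{LB^2}\Big)^{-\kappa/(4+\kappa)}.$$

**Proof.** By (2), $C(G)=C^*$. Let $\kappa$ be the infimum of $W(z)(z-u)/\int_u^zW$ over $|u|\le B$ and $z\ne u$. The ratio is bounded away from zero for bounded $z$. For large $|z|$ it is at least $|z|\psi(-|z|)/(4\phi(-|z|))$. So $\kappa>0$, and (5) and (4) give

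$$\kappa e_t\le\langle\nabla C(F_t),F_t-G\rangle\le\gamma_t(B+S_t).$$

The rest follows the argument of Mukherjee et al. (2013). We may assume that the errors involved are positive. By (1),

$$e_{t+1}\le e_t\Big(1-\frac{\kappa w_{t+1}}{2(B+S_t)}\Big)\le e_t\Big(\frac{B+S_t}{B+S_{t+1}}\Big)^{\kappa/2}.$$

With $u_t=e_t/e_0$, this gives $B+S_t\le Bu_t^{-2/\kappa}$, and so $\gamma_t\ge\kappa e_0u_t^{1+2/\kappa}/B$. Put $p=1+4/\kappa$ and $c=\kappa^2e_0/(2LB^2)$. Then (1) yields $u_{t+1}\le u_t(1-cu_t^p)$, whence $u_{t+1}^{-p}\ge u_t^{-p}+pc$. Since $pc\ge2\kappa e_0/(LB^2)$, the result follows. ∎

### 4.3 Convergence of AnyBoost.$L_2$

Mason et al. suggested running AnyBoost on $C(F)+\lambda\|F\|^2$, and left its study for future work. For the sigmoid cost and small $\lambda$ this functional is in general nonconvex.

**Theorem 7.** *Let $\phi=1-\tanh$ and $\lambda>0$. On any rich problem, AnyBoost applied to $C(F)+\lambda\|F\|^2$, with Lipschitz constant $L+2\lambda$, converges in $L^2(P)$ to the unique global minimizer. Moreover $\operatorname{err}(F_t)\to\operatorname{err}^*$.*

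**Proof.** With $s=2\eta-1$, the conditional cost is $c(z)=1-s\tanh z+\lambda z^2$. By symmetry assume $s\ge0$. On $[0,\infty)$ we have $c''\ge2\lambda$, and $c'$ has a unique zero $z^*\le1/(2\lambda)$, which is positive if $s>0$. We claim that

$$c'(z)(z-z^*)\ge\lambda(z-z^*)^2\quad\text{for all }z.\tag{7}$$

For $z\ge0$ this follows from $c''\ge2\lambda$. For $z<0$ we have $-c'(z)=s\operatorname{sech}^2z+2\lambda|z|$. If $|z|\le z^*$, the first term is at least $s\operatorname{sech}^2z^*=2\lambda z^*$. If $|z|>z^*$, the second is at least $\lambda(|z|+z^*)$. Both cases give (7).

Integrating (7) gives $c(z)-c(z^*)\ge\frac\lambda2(z-z^*)^2$. So the bounded function $F^*(x)=z^*$ is the unique minimizer. Apply (3) with $G=F^*$ to the subsequence from Theorem 3. By (7), that subsequence converges to $F^*$. By monotonicity the penalized cost of the whole sequence tends to its minimum, and the quadratic lower bound gives $F_t\to F^*$. Wherever $\eta\ne1/2$, $F^*$ is nonzero and has the Bayes sign, so the errors converge too. ∎

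### 4.4 Convergence from finite samples

The guarantee carries over to the algorithm run on a training set. Here $C$ and $\operatorname{err}$ still refer to the underlying distribution.

**Theorem 8.** *Let $\phi$ be regular, with $q$ nondecreasing and $\alpha>0$. Consider a rich problem in which $\mathcal F$ is a countable class of $\pm1$-valued classifiers of finite VC-dimension $d$. Let $\hat F_m$ be the result of $T_m$ rounds of AnyBoost on $m$ independent examples. If $T_m\to\infty$ and $T_m=o(\sqrt m)$, then $C(\hat F_m)\to C^*$ and $\operatorname{err}(\hat F_m)\to\operatorname{err}^*$ in probability.*

**Proof.** Each base classifier has empirical norm one, so (1) gives $\sum w_t^2\le2\phi(0)/L$. All iterates therefore lie in $B_m\operatorname{co}(\mathcal F)$, where $B_m^2=2T_m\phi(0)/L$.

We use a standard consequence of symmetrization, the contraction inequality and the Rademacher bound for VC classes (see Boucheron et al., 2005). If $k(z,x,y)$ is $\Lambda$-Lipschitz in $z\in[-B,B]$ and $|k(0,x,y)|\le\Lambda$, then

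$$\mathbf E\sup_{F\in B\operatorname{co}(\mathcal F)}\Big|\frac1m\sum_{i=1}^mk(F(x_i),x_i,y_i)-\mathbf E\,k(F(x),x,y)\Big|=O\Big(\Lambda(1+B)\sqrt{d/m}\Big).$$

Apply this with $B=B_m$ to $\phi(yz)$, to $yz\psi(yz)$, and to $yf(x)\psi(yz)$ for each fixed $f\in\mathcal F$. In each case $\Lambda=O(1+B_m)$, so the bound tends to zero.

By Lemma 4 with $\Delta=\phi(0)$, some iterate $H_m$ has empirical value $\gamma_t(1+S_t)\le\delta_m$, where $\delta_m\to0$ is deterministic. By (4) and the uniform bounds, the quantities

$$\langle\nabla C(H_m),H_m\rangle,\qquad\langle\nabla C(H_m),f\rangle\ \ (f\in\mathcal F),\qquad(C(H_m)-\phi(0))_+$$

all tend to zero in probability. There are countably many of them. So every subsequence has a further subsequence along which $(H_m)$ is almost surely radially stationary. Theorem 5 gives $C(H_m)\to C^*$ in probability.

The empirical cost is nonincreasing, so $C(\hat F_m)$ exceeds $C(H_m)$ by at most twice the uniform deviation of the cost. This proves the claim about the cost, and the last assertion of Theorem 5 gives the claim about the error. ∎

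## 5 Nonconvergence results

Throughout this section $\phi$ is regular. We specify distributions by masses with a finite sum. Normalizing the masses changes neither the choice of hypotheses nor the step-sizes.

### 5.1 Nonmonotone links and small base classes

**Lemma 9.** *Let $a,b\in(0,1]$, and suppose $r(\theta)=\psi(-b\theta)/\psi(a\theta)$ is not nondecreasing on $[0,\infty)$. Then there is a problem on which $\lim C(F_t)>C^*$. If $a=b$, it can be chosen rich.*

**Proof.** There are $0\le\theta_1<\theta_2$ with $r(\theta_2)<r(\theta_1)=\max_{[0,\theta_2]}r$. Take examples $(x,+1)$ and $(x',-1)$ with probabilities $p$ and $1-p$, where $pa=(1-p)b\,r(\theta_1)$. Let $\mathcal F=\{\pm f\}$, with $f(x)=a$ and $f(x')=b$. When $a=b$ take $x=x'$, which makes the problem rich. Then

$$\frac{d}{d\theta}C(\theta f)=(1-p)\,b\,\psi(a\theta)\big(r(\theta)-r(\theta_1)\big).$$

This derivative is nonpositive on $[0,\theta_2]$, zero at $\theta_1$ and negative at $\theta_2$. It is also $L\|f\|^2$-Lipschitz, so a step from $\theta\in[0,\theta_1]$ moves to the right by at most $\theta_1-\theta$. Hence $C(F_t)\ge C(\theta_1f)>C(\theta_2f)$ for all $t$. ∎

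Taking $a=b=1$ and using $q(-z)=1-q(z)$ shows that a nondecreasing link is necessary in Theorem 1(b).

If AnyBoost converges to $C^*$ on every problem, then $r$ is nondecreasing for all $a,b$. Letting $a\to0$ shows that $\psi$ is nonincreasing on $(-\infty,0]$, and letting $b\to0$ shows the same on $[0,\infty)$. So $\phi$ is convex, which completes Theorem 1(a).

### 5.2 Bounded costs

**Theorem 10.** *If $\phi$ is bounded, there is a rich problem with $C^*=\operatorname{err}^*=0$ on which AnyBoost misclassifies a fixed point of positive probability at every round $t\ge1$.*

**Proof.** Let $\bar\psi(s)=\sup_{z\ge s}\psi(-z)$. The left tail of $\psi$ is integrable and monotone, so $\sum_{k\ge0}\bar\psi(k)<\infty$. Take $X=\{0,1,2,\dots\}$, with all labels $+1$ and masses

$$\mu_0=1,\qquad\mu_k=\frac{3\bar\psi(k-1)}{\min_{[0,1]}\psi}\quad(k\ge1).$$

Let $u_k=\mathbf 1_{\{k\}}-\mathbf 1_{\{0\}}$ and $\mathcal F=\{\pm u_k:k\ge1\}$. Since $u_k\to-\mathbf 1_{\{0\}}$ in $L^2(P)$, the problem is rich and $C^*=0$.

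Suppose $F_t=\sum\theta_ku_k$ with all $\theta_k\ge0$, and put $s=\sum\theta_k$. Up to normalization, the edge of $u_k$ is $\mu_k\psi(\theta_k)-\psi(-s)$. If $j$ is the first index with $\theta_j<1$, then $s\ge j-1$, so $u_j$ has edge at least $2\psi(-s)$. Every $-u_k$ has edge less than $\psi(-s)$, and only finitely many $u_k$ have positive edge. The maximum is thus attained, and only by hypotheses $+u_k$.

By induction the coefficients stay nonnegative, and $F_t(0)<0$ for all $t\ge1$. ∎

This completes Theorem 1(c). It also rules out bounded costs in Theorem 1(b).

### 5.3 Unbounded costs with growth index zero

In the remaining case every conditional cost is unimodal and has only optimal stationary points. The obstruction is that a very small set with very negative margins can carry one unit of cost. We arrange that whenever AnyBoost corrects such a set, it passes almost all of that cost to a smaller one.

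**Theorem 11.** *Suppose $\phi$ is unbounded, $q$ is nondecreasing and $\alpha=0$. There is a rich problem on a countable space on which $\lim C(F_t)>C^*$, however ties are broken.*

**Proof.** We first show that $\phi$ resembles a step function at suitable scales.

**Lemma 12.** *Along some sequence $M\to\infty$, the functions $\chi_M(v)=\phi(Mv)/\phi(-M)$ converge to $\mathbf 1\{v<0\}$ in $L^1$ of every bounded interval.*

**Proof.** If $\psi(-z)$ were eventually nondecreasing in $z$, we would have $\alpha\ge1$. So it is eventually nonincreasing. Choose $z_i\to\infty$ with $\kappa_i=z_i\psi(-z_i)/\phi(-z_i)\to0$, and let $M=z_i/\sqrt{\kappa_i}$. For fixed $v>0$ and large $i$ we have $Mv\ge z_i$, so

$$\phi(-z_i)\le\phi(-Mv)\le\phi(-z_i)\big(1+v\sqrt{\kappa_i}\big).$$

Thus $\chi_M(-v)\to1$. Clearly $\chi_M(v)\to0$. Each $\chi_M$ is monotone and nonnegative, so bounded convergence applies. ∎

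**The distribution.** Since $q$ is monotone with range $(0,1)$, some value $\bar\eta\in(1/2,1)$ is taken at exactly one point $\bar z>0$. Let $A(\theta)=h_{\bar\eta}(\bar z\theta)$. Then $A(1)=0$, $A'(\theta)$ has the sign of $\theta-1$, and $A(\theta)\to\infty$ as $|\theta|\to\infty$. Put $A_0=\min\{A(1/2),A(2)\}$. Fix $\tau\in(0,1/4]$ and then $\Theta\ge2$ so that

$$\frac{\tau A(0)}{1-\tau}\le\frac{A_0}4,\qquad A(\pm\Theta)\ge\frac{A_0}\tau.\tag{8}$$

Let $\nu$ be the law of two independent variables $\xi,\zeta$ with a common $C^\infty$ density supported in $[1,2]$ and distribution function $Q$. For a finitely supported real sequence $\theta=(\theta_j)_{j\ge1}$, define

$$\rho_j=\tau^{j+1}\xi\,\theta_j-\theta_{j+1}+\frac{\theta_{j+2}}{\tau^{j+2}\zeta},\qquad\bar R_j(\theta)=\nu(\rho_j<0).$$

For each $j\ge1$ we choose $M_j$ with $1/\phi(-M_j)\le\tau^j$, and a finitely supported probability measure $\nu_j$ on $[1,2]^2$, such that $R_j(\theta)=\int\chi_{M_j}(\rho_j)\,d\nu_j$ satisfies

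$$|R_j-\bar R_j|+\|\nabla R_j-\nabla\bar R_j\|\le\tau^j\quad\text{for }(\theta_j,\theta_{j+1},\theta_{j+2})\in[\tfrac12,\Theta]\times[-\Theta,\Theta]^2.\tag{9}$$

To see that this is possible, note that on this set the coefficient of $\xi$ in $\rho_j$ is bounded away from zero. Under $\nu$, therefore, $\rho_j$ has a density that is jointly smooth in its argument and in $\theta$, and is supported in a fixed bounded interval. By Lemma 12, $\int\chi_M(\rho_j)\,d\nu$ converges uniformly to $\bar R_j$, together with its first derivatives. Fix a suitable $M_j$. The integrand and its $\theta$-derivatives are then uniformly continuous, so rounding $(\xi,\zeta)$ to a fine grid gives $\nu_j$.

The space $X$ is a disjoint union of finite blocks, indexed by $j\ge1$. Table 2 describes block $j$ and defines a function $F_\theta$ that depends linearly on $\theta$. The constants $K$ and $N$ are chosen below, in that order.

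| Part of block $j$ | Mass | $\eta$ | Value of $F_\theta$ | Excess cost |
|---|---|---|---|---|
| one point | $N\tau^j$ | $\bar\eta$ | $\bar z\theta_j$ | $N\tau^jA(\theta_j)$ |
| one point | $K\tau^j$ | $1$ | $\theta_j/\tau^j$ | $K\tau^j\phi(\theta_j/\tau^j)$ |
| support of $\nu_j$ | $\nu_j/\phi(-M_j)$ | $1$ | $M_j\rho_j$ | $R_j(\theta)$ |

**Table 2.** The blocks of the construction. The first point draws $\theta_j$ towards $1$, the second removes unwanted stationary points, and the third part stores the unit of cost.

The total mass is finite. Let $J(F)$ be the integral of $h_\eta(F)$ against these masses. It is a positive multiple of $C(F)-\mathbf E\inf c_\eta$.

Let $V_n$ consist of the functions that are arbitrary on the blocks $j\le n-3$, and that agree on all other blocks with some $F_\theta$ having $\theta_j=0$ for $j>n$. Its coordinates are the values on the blocks $j\le n-3$, together with $\theta_{n-2},\theta_{n-1},\theta_n$. Here and below, terms and conditions with a nonpositive block index are omitted.

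The spaces $V_0=\{0\}\subset V_1\subset\cdots$ are finite-dimensional. Their union consists of all finitely supported functions, so it is dense and $J$ has infimum zero on it.

**The transfer of cost.** For $n\ge1$, let $\mathcal B_n\subset V_n$ be the region

$$\theta_{n-2},\theta_{n-1}\in[\tfrac12,2],\qquad\theta_n\in[-\Theta,\Theta].$$

Put $D_n=\bar R_{n-2}+\bar R_{n-1}$, and write $\partial_j=\partial/\partial\theta_j$. We claim that, for a constant $K_0$ independent of $n$, $K$ and $N$, we have on $\mathcal B_n$

$$|D_n-1|+\sum_{j=n-2}^n|\theta_j\,\partial_jD_n|\le K_0\tau^n,\qquad\partial_nD_n=0\ \text{ unless }\ \theta_n/\tau^n\in[\tfrac14,4].\tag{10}$$

For $n\ge3$, set $u=\theta_n/(\tau^n\theta_{n-1})$ and $v=\tau^{n-1}\theta_{n-2}/\theta_{n-1}$. Then $0<v\le4\tau^{n-1}\le1/4$, and

$$\bar R_{n-1}=Q(u),\qquad\bar R_{n-2}=1-\mathbf E_\xi\,Q\Big(\frac u{1-\xi v}\Big).$$

Thus $D_n-1=\Psi(u,v)$ for a smooth function $\Psi$ on $\mathbb R\times[0,1/4]$ that does not depend on $n$. It vanishes when $v=0$ and when $u\notin[1/2,2]$. Hence $|\Psi|+|u\Psi_u|+|v\Psi_v|=O(v)$, which gives (10). The cases $D_1=0$ and $D_2=Q(u)$ are covered by enlarging $K_0$.

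Now fix $K=K_0/\min_{z\in[1/4,4]}z\psi(z)$. By (10), throughout $\mathcal B_n$,

$$\partial_nD_n-K\psi(\theta_n/\tau^n)\le0.\tag{11}$$

From here on, constants in $O(\cdot)$ are independent of $n$ and $N$. On $V_n$,

$$J=J_{\rm old}+\sum_{j=n-2}^n\Big(N\tau^jA(\theta_j)+K\tau^j\phi(\theta_j/\tau^j)+R_j\Big)+J_{>n}.\tag{12}$$

Here $J_{\rm old}$ is the contribution of the blocks $j\le n-3$, and the constant $J_{>n}$ is that of the blocks $j>n$. All terms are nonnegative. By (8),

$$J_{>n}\le\tfrac14NA_0\tau^n+O(\tau^n).$$

By (9) and (10),

$$R_{n-2}+R_{n-1}=1+O(\tau^n)\quad\text{on }\mathcal B_n.\tag{13}$$

Define

$$U_n=\Big\{F\in V_n:\ \theta_{n-2},\theta_{n-1},\theta_n\in(\tfrac12,2),\ \ J(F)\le1+\tfrac12NA_0\tau^n\Big\}.$$

**Lemma 13.** *If $N$ is large enough, then $0\in U_0$ and the following hold for every $n\ge1$.*

*(i) A continuous path in $V_n$ that starts in $U_{n-1}$, and along which $J$ is nonincreasing, stays in $\mathcal B_n$.*

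*(ii) Consider a sequence in $\mathcal B_n$ along which $J$ is bounded and its derivative in every direction of $V_n$ tends to zero. This sequence eventually lies in $U_n$.*

**Proof.** We have $J(0)=J_{>0}\le NA_0/4+O(1)$, so $0\in U_0$ for large $N$.

(i) The path starts in the interior of $\mathcal B_n$, with $J\le1+NA_0\tau^{n-1}/2$. On the boundary of $\mathcal B_n$, the definition of $A_0$ and (8) show that one of the terms $N\tau^jA(\theta_j)$ is at least $NA_0\tau^{n-1}$. By (13), $J\ge1+NA_0\tau^{n-1}-O(\tau^n)$ there. For large $N$ the path cannot reach the boundary.

(ii) Consider one of the finitely many points in the blocks $j\le n-3$. Its conditional cost stays bounded, and the derivative of that cost tends to zero. If $\eta=\bar\eta$, the value at the point is bounded and must tend to $\bar z$. If $\eta=1$, the value is bounded below and must tend to $+\infty$. Hence $J_{\rm old}\to0$.

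On $V_n$ the term $R_n$ depends only on $\theta_n$, and is nonincreasing in it. So (9), (11) and (12) give

$$\partial_nJ\le N\tau^nA'(\theta_n)+O(\tau^n).$$

For large $N$ this is at most $-\tau^n$ whenever $\theta_n\in[-\Theta,1/2]$. Thus eventually $\theta_n>1/2$.

Once $\theta_n>1/2$ we have $\bar R_n=0$, so $R_n$ and its derivative are $O(\tau^n)$ by (9). Also $\psi(\theta_j/\tau^j)\le2\omega(0)\tau^j$ for $j=n-2,n-1,n$. With (9) and (10), this gives

$$\partial_jJ=N\tau^jA'(\theta_j)+O(\tau^n)$$

for these three indices. Eventually, therefore, $|A'(\theta_j)|=O(1/N)$. The only zero of $A'$ in $[1/2,\Theta]$ is $1$. For large $N$, independently of $n$, it follows that $\theta_j\in(1/2,2)$ and $A(\theta_j)\le A_0\tau^2/24$. Substituting in (12) and using (13), we eventually have

$$J\le1+\big(\tfrac18+\tfrac14\big)NA_0\tau^n+O(\tau^n)\le1+\tfrac12NA_0\tau^n .$$

So the sequence eventually lies in $U_n$. ∎

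**The base class.** Fix such an $N$. We construct finite negation closed classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$, with $\mathcal F_n$ spanning $V_n$, that have the following property. Every run with $\mathcal F_n$ reaches $U_n$ at a finite time $t_n$, all its edges before that time are positive, and there are only finitely many possible runs up to that time. Begin with $\mathcal F_0=\emptyset$ and $t_0=0$.

To obtain $\mathcal F_n$, add to $\mathcal F_{n-1}$ a basis of $V_n$ and its negatives. Scale the new functions so that they take values in $[-1,1]$, and so that their edges are strictly smaller than $\gamma_t$ at every time $t<t_{n-1}$ of every earlier run. These are finitely many conditions, and they ensure that the runs up to $t_{n-1}$ are unchanged.

Continue any such run using $\mathcal F_n$. The cost is nonincreasing along the polygonal path through the iterates, so Lemma 13(i) keeps the path in $\mathcal B_n$. Since $\gamma_t\to0$ and $\mathcal F_n$ spans $V_n$, Lemma 13(ii) shows that the run enters $U_n$. Let $t_n$ be the first time it does so.

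We have $t_n>t_{n-1}$, because $\theta_n=0$ on $V_{n-1}$. No edge before $t_n$ can vanish, since the run would then stay constant and never enter $U_n$. The tree of runs stopped at $t_n$ is finitely branching and has no infinite branch, so it is finite. This completes the induction.

Let $\mathcal F=\bigcup_n\mathcal F_n$. The resulting problem is rich. By the choice of scales, at each time $t<t_n$ the maximizers over $\mathcal F$ are exactly the maximizers over $\mathcal F_n$. So every run visits $U_n\subset\mathcal B_n$ at time $t_n$, where (13) gives $J(F_{t_n})\ge1-O(\tau^n)$. Since $J(F_t)$ is nonincreasing and $t_n\to\infty$, we have $J(F_t)\ge1$ for all $t$. But $J$ has infimum zero on $\operatorname{lin}(\mathcal F)$. ∎

Lemma 9 and Theorems 10 and 11 together prove necessity in Theorem 1(b). The proof of Theorem 1 is complete.

## 6 Conclusions

The global convergence of AnyBoost holds for every benign cost functional, and convexity is one way of being benign. For regular margin costs on rich problems, the exact requirement is a nondecreasing link and a positive growth index. If the link is nondecreasing and the cost is unbounded with index zero, the error still approaches the Bayes error along a subsequence, although the cost may stall. If the cost is bounded, both can fail. For the sigmoid cost, any positive $L_2$ penalty removes the failure.

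Our positive results apply to $\pm1$-valued base classifiers, but the counterexamples in Theorems 10 and 11 use hypotheses that abstain or take intermediate values. We do not know whether the same thresholds hold when only $\pm1$-valued classes are allowed. We also leave open whether the subsequence in Theorem 1(c) can be replaced by the whole sequence, and what the best exponent in Theorem 6 is.
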